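# Time Regularity of ISS-Lyapunov Functions for Impulsive Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-varying ISS-Lyapunov function built from a candidate function is continuous in time between impulses, uniformly on bounded sets of states. We ask which ISS impulsive systems have a Lyapunov function with this property. We consider semilinear systems on Banach spaces with a time-invariant flow and nonlinearities that are Lipschitz on bounded sets. For any impulse sequence without accumulation points, such a function exists exactly when the ISS estimate survives small errors in the impulse times on finite horizons. ISS implies this robustness for all systems with a given generator if and only if the semigroup is norm continuous for positive times. For a class of linear wave-type systems with periodic matrix jumps, such a function exists only if some candidate function already satisfies the dwell-time condition. Finally, we give an ISS transport equation with Lipschitz jumps for which no ISS-Lyapunov function is Hölder in time up to the impulse times, even with constants depending on the individual state.

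## 1. Introduction

An impulsive system follows a differential equation, the *flow*, except at prescribed instants at which its state *jumps*. Its response to disturbances is commonly described by input-to-state stability (ISS), a notion due to Sontag (1989). The classical test for ISS combines a time-independent *candidate* ISS-Lyapunov function with a dwell-time condition; see Hespanha et al. (2008) and Dashkovskiy and Mironchenko (2013).

This test cannot succeed when flow and jumps are both unstable. Dashkovskiy and Slynko (2021) give sufficient conditions for that case. Bachmann and Ahmed (2022) cover it by time-varying ISS-Lyapunov functions, for which they state a converse theorem. They also turn a candidate $V_{\rm cand}$ into a time-varying function $\Phi(t,V_{\rm cand}(x))$. Ahmed et al. (2024) extend this theory to impulsive switched systems. More recently, Briat et al. (2026) proved converse theorems for linear impulsive systems on Banach spaces, and Bachmann and Mironchenko (2026) did so for abstract time-invariant control systems. Both obtain Lipschitz continuity in the state.

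The functions $\Phi(t,V_{\rm cand}(x))$ have a further property: between impulses, they are continuous *in time*, uniformly on bounded sets of states. The same holds for any continuous expression in $t$ and finitely many time-independent functions that are bounded on bounded sets. This includes the polynomial and piecewise linear parametrizations used in computations. Does every ISS system have a Lyapunov function with this property?

In this paper, we answer the question for time-invariant semilinear flows, with nonlinearities that are Lipschitz on bounded sets.

- Such a function exists if and only if ISS is robust to jitter of the impulse times, in the sense of Definition 3 (Theorem 1). No dwell-time assumption is needed.
- ISS implies this robustness for all systems with a given generator exactly when the semigroup is norm continuous on $(0,\infty)$ (Theorem 2).
- For linear periodic systems, robustness is equivalent to the existence of a Lyapunov function that is polynomial in the time since the last impulse (Theorem 3).
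- For a class of linear periodic wave-type systems, it is equivalent to the classical candidate test (Theorem 4). The construction of Bachmann and Ahmed then reaches every system that any time-regular Lyapunov function reaches.
- For a transport equation with a nonlinear jump, no modulus of continuity in time is attainable up to the impulse times, even state by state (Theorem 5).

The principle that regular Lyapunov functions correspond to robust stability is known in finite dimensions; see Teel and Praly (2000) and Cai et al. (2007). It is also known that small delays can destabilize hyperbolic feedback systems (Datko et al., 1986; Logemann and Rebarber, 1996). Condition (ii) of Theorem 4 resembles the Hale–Silkowski criterion for difference equations (Hale and Verduyn Lunel, 1993, Ch. 9). We are not aware of earlier work that characterizes the time regularity of Lyapunov functions for infinite-dimensional impulsive systems.

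Section 2 fixes the definitions. Section 3 proves the characterization, and Section 4 treats four classes of flows. Section 5 concludes, and two technical lemmas are deferred to the Appendix.

## 2. Preliminaries and Input-to-State Stability under Jitter

Let $X$ and $U$ be Banach spaces and $I=[t_0,\infty)$. Let $S=(t_i)_{i\in\mathbb N}$ be strictly increasing in $(t_0,\infty)$ with $t_i\to\infty$. Inputs are bounded, piecewise continuous and right-continuous $U$-valued functions, with supremum norm $\|u\|_\infty$. We use the standard classes $\mathcal P,\mathcal K,\mathcal K_\infty,\mathcal{KL}$ and write $s_+=\max\{s,0\}$. The symbol $\frac{d}{dt}$ denotes the upper right Dini derivative.

We consider mild solutions of

$$
\begin{aligned}
\dot x(t)&=Ax(t)+f(x(t),u(t)), && t\in I\setminus S,\\
x(t_i)&=g_i(x^-(t_i),u^-(t_i)), && i\in\mathbb N,
\end{aligned}\tag{1}
$$

where $A$ generates a $C_0$-semigroup $T$. Solutions may start at any $(t_*,x_*)\in I\times X$, and they jump at the times $t_i>t_*$. The following assumption holds throughout.

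**Assumption 1.** The maps $f,g_i:X\times U\to X$ are Lipschitz on bounded sets, with constants that may depend on $i$. Solutions of the flow equation exist for all positive times.

This is the setting of Bachmann and Ahmed (2022), except that $f$ does not depend on $t$.

**Definition 1.** Let $V:I\times X\to[0,\infty)$ be such that its restriction to each $[t_i,t_{i+1})\times X$ extends continuously to $[t_i,t_{i+1}]\times X$. Denote the boundary value by $V(t_{i+1}^-,x)$. We call $V$ an *ISS-Lyapunov function* if there are $\alpha_1,\alpha_2,\chi\in\mathcal K_\infty$, $\alpha_3\in\mathcal K$ and $\varphi\in\mathcal P$ such that, for all states and inputs:

(i) $\alpha_1(\|x\|)\le V(t,x)\le\alpha_2(\|x\|)$;

(ii) $\frac d{dt}V\le-\varphi(V)$ along solutions whenever $t\notin S$ and $V\ge\chi(\|u\|_\infty)$;

(iii) $V(t_i,g_i(x,u^-(t_i)))$ is at most $V(t_i^-,x)$ if $V(t_i^-,x)\ge\chi(\|u\|_\infty)$, and at most $\alpha_3(\|u\|_\infty)$ otherwise.

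**Definition 2.** We call $V$ *time-regular* if every interval $(t_i,t_{i+1})$, $i\in\mathbb N_0$, contains an instant $s_i$ such that

$$\lim_{t\to s_i}\ \sup_{\|x\|\le R}|V(t,x)-V(s_i,x)|=0\qquad\text{for all }R>0 .$$

We call $V$ *Lipschitz between impulses* if it is Lipschitz in $(t,x)$ on $[t_i,t_{i+1})\times\{\|x\|\le R\}$ for each $i$ and $R$.

An *$\varepsilon$-perturbation* of $S$ is a strictly increasing sequence $(t_i')$ in $(t_0,\infty)$ with $|t_i'-t_i|\le\varepsilon$ for all $i$. In the perturbed system, $g_i$ is applied at $t_i'$.

**Definition 3.** System (1) is *ISS* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that all solutions satisfy

$$\|x(t)\|\le\beta(\|x_*\|,t-t_*)+\gamma(\|u\|_\infty),\qquad t\ge t_*.\tag{2}$$

It is *jitter-robust* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ with the following property. For all $R,\eta>0$ and $H>t_0$ there is $\varepsilon>0$ such that, for every $\varepsilon$-perturbation of $S$,

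$$\|x(t)\|\le\beta(\|x_*\|,t-t_*)+\gamma(\|u\|_\infty)+\eta\tag{3}$$

whenever $t_0\le t_*\le t\le H$ and $\|x_*\|,\|u\|_\infty\le R$.

Taking $t_i'=t_i$ shows that a jitter-robust system is ISS.

## 3. Necessary and sufficient condition for time regularity

**Theorem 1.** *Under Assumption 1, the following are equivalent.*

(i) *System (1) has an ISS-Lyapunov function that is Lipschitz between impulses.*

(ii) *System (1) has a time-regular ISS-Lyapunov function.*

(iii) *System (1) is jitter-robust.*

Our construction starts from the classical exponentially weighted supremum with cut-offs; cf. Karafyllis and Jiang (2011, Thm. 3.4) and Bachmann and Mironchenko (2026). We let the supremum range over wrongly timed trajectories as well, and charge them for their timing error.

**Proof.** The implication (i)⇒(ii) is immediate.

**(ii)⇒(iii).** Replacing $\varphi(r)$ by $\inf_{s\ge0}\{\varphi(s)+|r-s|\}$, we may assume that $\varphi$ is 1-Lipschitz. Let $b(r,\cdot)$ solve $\dot b=-\varphi(b)$ with $b(r,0)=r$. Then $b\in\mathcal{KL}$ and $|b(r,t)-b(r',t)|\le e^t|r-r'|$. Put $\sigma=\max\{\chi,\alpha_3\}$. By Definition 1 and the comparison principle, the value $v$ of $V$ along an unperturbed solution satisfies

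$$v(t)\le\max\{b(v(a),t-a),\ \sigma(\|u\|_\infty)\},\qquad a\le t.\tag{4}$$

Fix $R,\eta,H$, and choose $N$ with $s_N>H$. Let $\varepsilon$ be smaller than the distance between $\{s_0,\dots,s_N\}$ and $\{t_0,\dots,t_{N+1}\}$. For an $\varepsilon$-perturbation, put $e_m=t_m'-t_m$, $e_0=0$ and $s_{-1}=t_0$. Along a perturbed solution with $\|x_*\|,\|u\|_\infty\le R$, define

$$v(t)=V(t-e_m,x(t)),\qquad t\in[s_{m-1},s_m),\quad 0\le m\le N.$$

On each of these intervals, $x$ is a time shift of an unperturbed solution, so (4) holds there. At $s_m$ the state is continuous, and $v$ changes by

$$V(s_m-e_{m+1},x(s_m))-V(s_m-e_m,x(s_m)).$$

Let $R'=\alpha_1^{-1}(\alpha_2(R)+\sigma(R)+1)$, and let $\delta>0$ satisfy $N\delta e^{H-t_0}\le1$. By time regularity, for small $\varepsilon$ this change is at most $\delta$ whenever $\|x(s_m)\|\le R'$. By induction, after $n\le N$ such changes,

$$v(t)\le\max\{b(\alpha_2(\|x_*\|),t-t_*),\ \sigma(\|u\|_\infty)\}+n\delta e^{t-t_*}.$$

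Indeed, this bound guarantees $\|x(s_m)\|\le R'$ at the next change. Since $\alpha_1^{-1}$ is uniformly continuous on bounded intervals, a small $\delta$ gives (3) with $\beta(r,t)=\alpha_1^{-1}(b(\alpha_2(r),t))$ and $\gamma=\alpha_1^{-1}\circ\sigma$.

**(iii)⇒(i).** We define the function first and then verify its bounds, its regularity and its decay.

*Step 1: Definition.* A *schedule of type $i$* is a tuple $\pi=(d_i,\dots,d_j;w)$, where $j\ge i$, $d_i,\dots,d_{j-1}>0$, $d_j\ge0$, and $w$ is an input on $[0,\infty)$. It acts on a state $x$, with input $w$, as follows: flow for time $d_i$, apply $g_{i+1}$, flow for time $d_{i+1}$, and so on, ending with a flow of duration $d_j$. Denote the final state by $\pi(x)$ and the total duration by $|\pi|$.

For $t\in[t_i,t_{i+1})$, the *timing error* of $\pi$ is

$$D(t,\pi)=\max\Big\{(t+|\pi|-t_{j+1})_+,\ \max_{i<m\le j}|t+d_i+\dots+d_{m-1}-t_m|\Big\},$$

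where an empty maximum is zero. It is 1-Lipschitz in $t$.

If $D(t,\pi)<\varepsilon$, then $\pi$, started at time $t$, describes a solution for an $\varepsilon$-perturbation of $S$. To see this, take $t_m'=t_m$ for $m\le i$, the jump times of $\pi$ for $i<m\le j$, and $t_m'=t_m+\varepsilon$ for $m>j$.

For $k\in\mathbb Z$, call $\pi$ *$k$-admissible* if $4\gamma(\|w\|_\infty)\le2^k$. Apply (3) with $H=t_{j+1}+1$ and $\eta=2^{k-2}$. This gives $\varepsilon_{k,j}\in(0,1]$ with the following property. If $\pi$ is $k$-admissible with last index $j$, $D(t,\pi)<\varepsilon_{k,j}$ and $\|x\|\le2^{k+4}$, then the state $y(r)$ reached after time $r\le|\pi|$ satisfies

$$\|y(r)\|\le\beta(\|x\|,r)+2^{k-1}.\tag{5}$$

Let $\psi_k(y)=\min\{1,(2^{-k}\|y\|-1)_+\}$. For $t\in[t_i,t_{i+1})$, define

$$V_k(t,x)=\sup_\pi\ e^{|\pi|}\Big(\psi_k(\pi(x))-\frac{D(t,\pi)}{\varepsilon_{k,j}}\Big)_+,\tag{6}$$

where $\pi$ ranges over all $k$-admissible schedules of type $i$, and $j$ is the last index of $\pi$. Finally, set

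$$Z_k=2^k\frac{V_k}{1+V_k},\qquad Z=\sup_{k\in\mathbb Z}Z_k,$$

with $Z_k=2^k$ where $V_k=\infty$.

*Step 2: Bounds.* Choose $\Theta_k$ with $\beta(2^{k+4},\Theta_k)\le2^{k-1}$. Suppose that $\|x\|\le2^{k+4}$ and that $\pi$ contributes a positive term to (6). Then $D(t,\pi)<\varepsilon_{k,j}$ and $\|\pi(x)\|>2^k$, so (5) yields $\beta(\|x\|,|\pi|)>2^{k-1}$. Hence

$$2^k<2\beta(\|x\|,0),\qquad |\pi|\le\Theta_k,\qquad V_k(t,x)\le e^{\Theta_k}.\tag{7}$$

In particular, $Z(t,0)=0$.

For $x\ne0$, choose $k$ with $2^{k+1}\le\|x\|<2^{k+2}$. The schedule of duration zero gives $V_k\ge1$, and so $Z>\|x\|/8$. Since $Z_k\le2^k$ for every $k$, the supremum defining $Z$ is attained, and only at indices in the finite set

$$K(x)=\{k:\ \|x\|/8<2^k<2\beta(\|x\|,0)\}.$$

Thus $\|x\|/8\le Z(t,x)\le2\beta(\|x\|,0)$.

*Step 3: Regularity.* Fix $i$ and $k$, and let $(t,x)$ and $(t',x')$ belong to $[t_i,t_{i+1})\times\{\|x\|\le2^{k+4}\}$. Suppose that $\pi$ contributes a positive term at $(t,x)$. By (7), $t_j\le t_{i+1}+\Theta_k+1$, so $j$ lies in a finite set depending only on $i$ and $k$.

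Estimate (5), used at the same $t$ for both $x$ and $x'$, confines both trajectories to a fixed ball. Assumption 1 and Gronwall's inequality then give $\|\pi(x)-\pi(x')\|\le C_{i,k}\|x-x'\|$. Consequently, the term of $\pi$ at $(t',x')$ is smaller than that at $(t,x)$ by at most $C_{i,k}'(|t-t'|+\|x-x'\|)$. Taking suprema and exchanging the two points shows that $V_k$, and hence $Z_k$, is Lipschitz on this set.

Near a point with $x\ne0$, the function $Z$ is the maximum of finitely many $Z_k$ with $\|x\|<2^{k+4}$. So $Z$ is locally Lipschitz there. On the set where $t\in[t_i,t_{i+1})$ and $2^{-n}\le Z\le2^n$, its local Lipschitz constants have a bound $L(i,n)\ge1$. We take $L$ nondecreasing in both arguments.

Choose $\kappa\in\mathcal K_\infty\cap C^1$ with $\kappa'$ nondecreasing, positive on $(0,\infty)$, and satisfying $\kappa'(2^{-n})\le1/L(n,n+1)$ for $n\in\mathbb N_0$. Put $V=\kappa\circ Z$. On the $i$th interval, the local Lipschitz constants of $V$ are at most one where $0<Z<2^{-i}$. They are therefore bounded on bounded sets with $x\neq0$. Since $V$ is continuous and zero at $x=0$, integration along segments shows that $V$ is Lipschitz between impulses. In particular, $V$ and $Z$ have the continuous extensions required in Definition 1.

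*Step 4: Decay.* Let $x(\cdot)$ be an unperturbed solution on $[a,t]$, and put $\mu=4\gamma(\|u\|_\infty)$. Prefixing a schedule with this piece of solution preserves its last index, its final state and its timing error. It increases the duration by $t-a$. Therefore

$$V_k(t,x(t))\le e^{-(t-a)}V_k(a,x(a))\qquad\text{if }2^k\ge\mu.\tag{8}$$

All other indices satisfy $Z_k<\mu$, so $Z(t,x(t))\le\max\{Z(a,x(a)),\mu\}$. Apply this with $t=t_i$, $x(a)=x$ and a constant input $v$, and let $a\uparrow t_i$. We obtain

$$Z(t_i,g_i(x,v))\le\max\{Z(t_i^-,x),\,4\gamma(\|v\|)\}.$$

This is Definition 1(iii) for $Z$, with $\chi=\alpha_3=4\gamma$.

Now let $t\notin S$ and $Z(t,x(t))\ge\mu$. If $x(t)=0$, then $\mu=0$ and $Z$ remains zero. Otherwise, $Z$ is locally a finite maximum of continuous functions, and only the maximizing indices affect its Dini derivative. These satisfy $k\in K(x(t))$ and $2^k\ge Z\ge\mu$. By (7) and (8),

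$$\tfrac d{dt}Z_k\le-\frac{2^kV_k}{(1+V_k)^2}\le-\frac{Z}{1+e^{\Theta_k}}.$$

Only finitely many such indices occur while $Z$ ranges over a compact subset of $(0,\infty)$. Hence $\frac d{dt}Z\le-\varphi(Z)$ for some $\varphi\in\mathcal P$. Thus $Z$ is an ISS-Lyapunov function, and so is $V=\kappa\circ Z$. ∎

## 4. Main results for classes of flows

We now determine when jitter robustness is automatic, and what is lost when it is not.

### 4.1 Norm continuous flows

**Theorem 2.**

(i) *If $t\mapsto T(t)$ is continuous in the operator norm on $(0,\infty)$, then every ISS system (1) satisfying Assumption 1 has an ISS-Lyapunov function that is Lipschitz between impulses.*

(ii) *If $T$ is not norm continuous at some $\theta>0$, then there is a globally Lipschitz map $g:X\to X$ such that the system with $f=0$, $g_i=g$ and $t_i=i\theta$ is ISS but has no time-regular ISS-Lyapunov function.*

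Part (i) covers bounded generators, analytic semigroups and semigroups that are compact for $t>0$.

**Proof.** (i) Assume (2). By Theorem 1, it suffices to prove jitter robustness. Fix $R$ and $H$, and let $\varepsilon\le1$.

A flow segment shorter than $t_1-t_0$ is a time shift of an unperturbed solution, so it obeys (2). Only finitely many jump maps act before $H+1$, and each is bounded on bounded sets. Hence all solutions under consideration stay in a ball that does not depend on the perturbation.

Let $t_a'$ and $t_b'$ be the first and last impulse times of a perturbed solution $x$ in $(t_*,t]$. Compare $x$ with the unperturbed solution that starts from $x(t_a')$ at time $t_a$. On each interval $[t_m,t_{m+1})$, give the latter the input of $x$ on $[t_m',t_{m+1}')$, aligned at the right endpoint and truncated or padded with zero at the left. Both solutions then use the same input values at their jumps.

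Apply Lemma 1 of the Appendix on each of these finitely many intervals, and use the Lipschitz continuity of the jump maps. It follows that the unperturbed state at $t_b$ differs from $x(t_b')$ by $o(1)$, uniformly as $\varepsilon\to0$. Since $\beta$ is uniformly continuous on compact sets,

$$\|x(t_b')\|\le\beta(\|x(t_a')\|,t_b'-t_a')+\gamma(\|u\|_\infty)+o(1).$$

Bisect each of the remaining parts $[t_*,t_a']$ and $[t_b',t]$. If there is no impulse, bisect $[t_*,t]$ instead. For small $\varepsilon$, each half is shorter than the corresponding unperturbed interval. It is therefore a time shift of an unperturbed solution, including the jump at $t_a'$, and it obeys (2).

Thus $x$ consists of five consecutive pieces, some possibly trivial, each obeying (2) between its endpoints up to $o(1)$. Two estimates of this form combine into one. Indeed, for $\beta_1,\beta_2\in\mathcal{KL}$ and $d=d_1+d_2$,

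$$\beta_2(\beta_1(r,d_1)+s,d_2)\le\beta_2(2\beta_1(r,\tfrac d2),0)+\beta_2(2\beta_1(r,0),\tfrac d2)+\beta_2(2s,0).$$

Four such combinations give (3), with comparison functions that do not depend on $R$, $\eta$ or $H$.

(ii) *Step 1: Separating early from punctual arrivals.* Since $T(\theta+h)-T(\theta)=T(h)(T(\theta)-T(\theta-h))$, norm continuity at $\theta$ fails from the left. Hence there are $h_n\downarrow0$ and a bounded sequence $(x_n)$ such that

$$y_n=T(\theta)x_n,\qquad z_n=T(\theta-h_n)x_n$$

satisfy $\inf_n\|y_n-z_n\|>0$. Let $\Gamma_n$ be the segment from $0$ to $y_n$.

We may arrange that $\liminf_n\operatorname{dist}(z_n,\Gamma_n)>0$. This is clear if $T(\theta)=0$. Otherwise, let $\mathcal R$ be a resolvent operator of $A$. It is injective, and $\|\mathcal R(T(h)-\mathrm{id})\|\to0$ as $h\downarrow0$. Add one sufficiently large fixed vector outside $\ker T(\theta)$ to all $x_n$, so that $\|\mathcal Ry_n\|\ge1$. This changes $y_n-z_n$ by $o(1)$, and we discard finitely many indices if necessary.

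Suppose that $z_n-a_ny_n\to0$ along a subsequence, with $a_n\in[0,1]$. Since $y_n=T(h_n)z_n$,

$$(1-a_n)\mathcal Ry_n=\mathcal R(y_n-z_n)+\mathcal R(z_n-a_ny_n)\to0.$$

Then $a_n\to1$ and $y_n-z_n\to0$, a contradiction.

The sequence $(z_n)$ has no convergent subsequence, because $T(h_n)z_n-z_n$ would tend to zero along it. After passing to a subsequence, there is therefore $\delta>0$ with

$$\|z_n-z_m\|\ge3\delta\quad(n\ne m),\qquad\operatorname{dist}(z_n,\Gamma_n)\ge\delta.$$

The segments have bounded length, so each comes within $\delta$ of at most $M$ of the points $z_n$, for some fixed $M$. Join $n\ne m$ by an edge if $\operatorname{dist}(z_n,\Gamma_m)<\delta$ or $\operatorname{dist}(z_m,\Gamma_n)<\delta$. This graph has no clique with more than $2M+1$ vertices. By Ramsey's theorem, it has an infinite independent set. Passing to it, we have $\operatorname{dist}(z_n,\Gamma_m)\ge\delta$ for all $n,m$.

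*Step 2: The jump map.* Define

$$g(x)=\sum_n\big(1-\|x-z_n\|/\delta\big)_+\,x_n .$$

The summands have disjoint supports, so $g$ is globally Lipschitz. It vanishes on every $\Gamma_m$, and $T(\theta)g(X)\subset\bigcup_m\Gamma_m$. Hence $g(0)=0$, and every solution is zero from its second jump on. The system is ISS.

On the other hand, $g(T(\theta-h_n)x_n)=x_n$. If the first $N$ intervals have length $\theta-h_n$, the solution starting at $x_n$ returns to $x_n$ at time $N(\theta-h_n)$. This requires only an $Nh_n$-perturbation of $S$. The norms $\|x_n\|$ are bounded above and away from zero, so (3) fails if we first take $N$ large and then $n$ large. Theorem 1 completes the proof. ∎

### 4.2 Linear flows and periodic jumps

Consider

$$f(x,u)=Bu,\qquad g_i(x,u)=Gx+Eu,\qquad t_i=i\theta,\tag{9}$$

with bounded linear operators $B,G,E$. For these systems, finitely many time-independent functions achieve everything that time-regular functions can.

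**Theorem 3.** *For system (1) with (9), the following are equivalent.*

(i) *The system is jitter-robust.*

(ii) *There are $N\in\mathbb N$ and $\varepsilon\in(0,\theta)$ such that $\|GT(d_N)\cdots GT(d_1)\|\le\frac12$ whenever all $|d_j-\theta|\le\varepsilon$.*

(iii) *There are Lipschitz functions $W_0,\dots,W_m:X\to\mathbb R$ such that $V(t,x)=\sum_{j=0}^m(t-t_i)^jW_j(x)$, $t\in[t_i,t_{i+1})$, is an ISS-Lyapunov function.*

**Proof.** For (i)⇒(ii), choose $N$ with $N\theta>1$ and $\beta(1,N\theta-1)\le\frac14$. Use (3) with $u=0$, $R=1$, $\eta=\frac14$ and $H=N\theta+1$. Take the resulting $\varepsilon$ below $\min\{1,\theta\}$ and divide it by $N$. The implication (iii)⇒(i) follows from Theorem 1.

Assume (ii), and let $q=2^{-1/N}$. Following Rota and Strang (1960), define

$$p(x)=\sup\{q^{-n}\|GT(d_n)\cdots GT(d_1)x\|:\ n\ge0,\ |d_j-\theta|\le\varepsilon\}.$$

This is an equivalent norm with $p(GT(d)x)\le qp(x)$ for $|d-\theta|\le\varepsilon$. For $\tau\in[-\theta,2\theta]$, put

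$$Q_0(\tau,x)=\sup_{r\ge0}\Big(1-\tfrac{|\tau+r-\theta|}{\varepsilon}\Big)_+p(GT(r)x)+\delta\sup_{r\ge0}\Big(1-\tfrac{|\tau+r|}{2\theta}\Big)_+p(T(r)x).$$

Only $r\le3\theta$ contributes. Thus $Q_0$ is a bounded seminorm in $x$, and it is Lipschitz in $\tau$ with constant $Cp(x)$. Moreover, $Q_0(\tau+h,T(h)x)\le Q_0(\tau,x)$, and $Q_0\ge\delta p/2$ on $[0,\theta]$. For small $\delta>0$,

$$Q_0(0,Gx)\le(q+C\delta)\,p(Gx)\le q'Q_0(\theta,x)\qquad\text{with }q'<1.$$

Convolve $Q_0$ in $\tau$ with a narrow smooth probability density, and multiply by $e^{-\lambda\tau}$ with a small $\lambda>0$. On a neighborhood of $[0,\theta]$, this gives norms $Q(\tau,\cdot)$ that are uniformly equivalent to $p$ and satisfy

$$Q(\tau+h,T(h)x)\le e^{-\lambda h}Q(\tau,x),\qquad |\partial_\tau^2Q|\le Cp(x),\qquad Q(0,Gx)\le q''Q(\theta,x),$$

with $q''<1$.

Let $\mathcal B_m$ be the Bernstein operator of degree $m$ on $[0,\theta]$, and let $P(\cdot,x)=\mathcal B_mQ(\cdot,x)$. Then $P(\tau,\cdot)$ is a convex combination of the norms $Q(\tau_j,\cdot)$, where $\tau_j=j\theta/m$, and $P=Q$ at both endpoints. From $Q(\tau_j,T(h)x)\le e^{-\lambda h}Q(\tau_j-h,x)$ we obtain, along the unforced flow,

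$$\tfrac d{dt}P\le-\lambda P+\partial_\tau\mathcal B_mQ-\mathcal B_m\partial_\tau Q.$$

By the standard Bernstein estimates and the bound on $\partial_\tau^2Q$, both $\partial_\tau\mathcal B_mQ$ and $\mathcal B_m\partial_\tau Q$ lie within $Cm^{-1/2}p(x)$ of $\partial_\tau Q$. For large $m$, and with inputs included, we therefore have

$$\tfrac d{dt}P\le-\tfrac\lambda2P+C\|u\|_\infty,\qquad P(0,Gx+Ev)\le q''P(\theta,x)+C\|v\|.$$

Hence $V(t,x)=P(t-t_i,x)$ satisfies Definition 1 with linear $\chi$ and $\alpha_3$. ∎

### 4.3 Wave-type flows and matrix jumps

Let $\Omega$ be an unbounded self-adjoint operator on a complex Hilbert space $\mathcal H$. Let $J$ be a skew-Hermitian $n\times n$ matrix and $c\in\mathbb R$. We specialize (9) to

$$X=\mathcal H^n,\qquad T(t)=e^{ct}T_0(t),\qquad T_0(t)=e^{tJ\otimes\Omega},\qquad G\in\mathbb C^{n\times n}.\tag{10}$$

This includes wave and beam equations in energy coordinates. Let $\mathbb K$ be the closure of $\{e^{sJ}:s\in\mathbb R\}$, which is a compact group of unitary matrices. Define the joint spectral radius

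$$\varrho=\lim_{N\to\infty}\ \max_{k_1,\dots,k_N\in\mathbb K}\|Gk_N\cdots Gk_1\|^{1/N}.$$

A *candidate ISS-Lyapunov function with linear rates* $a\ne0$ and $q>0$ is a continuous function $V_{\rm cand}:X\to[0,\infty)$, bounded above and below by $\mathcal K_\infty$-functions of $\|x\|$, with the following properties for some $\chi_c\in\mathcal K_\infty$ and $\psi\in\mathcal K$. If $V_{\rm cand}(x)\ge\chi_c(\|u\|_\infty)$, then $\frac d{dt}V_{\rm cand}\le aV_{\rm cand}$ along the flow, and a jump multiplies $V_{\rm cand}$ by at most $q$. Otherwise, its value after a jump is at most $\psi(\|u\|_\infty)$. The dwell-time condition is $qe^{a\theta}<1$.

**Theorem 4.** *For system (1) with (9) and (10), the following are equivalent.*

(i) *There is a time-regular ISS-Lyapunov function.*

(ii) $e^{c\theta}\varrho<1$.

(iii) *There is a candidate ISS-Lyapunov function with linear rates that satisfies the dwell-time condition.*

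*In particular, if $c\ge0$ and $G$ has spectral radius at least one, then no ISS-Lyapunov function is time-regular.*

**Proof.** By the spectral theorem,

$$\|GT_0(d_N)\cdots GT_0(d_1)\|=\sup_{\omega\in\operatorname{spec}\Omega}\|Ge^{d_N\omega J}\cdots Ge^{d_1\omega J}\|.\tag{11}$$

(i)⇒(ii). By Theorems 1 and 3, condition (ii) of Theorem 3 holds for some $N$ and $\varepsilon$. Given $\delta>0$, compactness provides $L$ such that $\{e^{sJ}:|s|\le L\}$ is $\delta$-dense in $\mathbb K$. So is its translate $\{e^{d\omega J}:|d-\theta|\le L/|\omega|\}$.

The spectrum of $\Omega$ is unbounded. Any $k_1,\dots,k_N\in\mathbb K$ can therefore be approximated by matrices $e^{d_j\omega J}$, with one common $\omega\in\operatorname{spec}\Omega$ and all $d_j$ arbitrarily close to $\theta$. Now (11) yields $e^{Nc\theta}\|Gk_N\cdots Gk_1\|\le\frac12$, which implies (ii).

(ii)⇒(iii). Choose $q_0>\varrho$ with $q_0e^{c\theta}<1$, and set

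$$V_{\rm cand}(x)=\sup\{q_0^{-m}\|GT_0(r_m)\cdots GT_0(r_1)x\|:\ m\ge0,\ r_j\in\mathbb R\}.$$

By (11), this is an equivalent norm. It is invariant under the unitary group $T_0$, and $V_{\rm cand}(Gx)\le q_0V_{\rm cand}(x)$. Since $B$ and $E$ are bounded, it is a candidate for any rates $a>c$, $a\ne0$, and $q>q_0$, with linear $\chi_c$ and $\psi$. We choose these rates so that $qe^{a\theta}<1$.

(iii)⇒(i). This is the rescaling of Bachmann and Ahmed (2022) in the case of linear rates. Take $\mu>a$ with $qe^{\mu\theta}\le1$, and put $V(t,x)=e^{-\mu(t-t_i)}V_{\rm cand}(x)$ on $[t_i,t_{i+1})$. This function is time-regular. It satisfies Definition 1 with $\varphi(s)=(\mu-a)s$, $\chi=e^{|\mu|\theta}\chi_c$ and $\alpha_3=\max\{\chi,\psi\}$.

The last assertion holds because $\varrho$ is at least the spectral radius of $G$. ∎

**Example 1.** Consider the string $v_{tt}=v_{\xi\xi}$ on $(0,1)$ with $v(t,0)=v_\xi(t,1)=0$. The operator $\Omega=(-\partial_\xi^2)^{1/2}$ has eigenvalues $(m+\frac12)\pi$, $m\in\mathbb N_0$. In the coordinates $x=(\Omega v,v_t)$, take

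$$T_0(t)=\begin{pmatrix}\cos t\Omega&\sin t\Omega\\-\sin t\Omega&\cos t\Omega\end{pmatrix},\qquad G=\begin{pmatrix}b&0\\0&0\end{pmatrix},\qquad\theta=1.$$

Since $\cos\Omega=0$, we have $GT_0(1)G=0$. The system is thus ISS for all $b$ and $c$. For $\mu>c$ and $\tau=t-t_i$, an ISS-Lyapunov function is

$$V(t,x)=e^{-\mu\tau}\big(\|x\|+2e^\mu\|GT_0(1-\tau)x\|\big).$$

However, $\varrho=|b|$, so a time-regular one exists if and only if $|b|e^c<1$. This already fails for $b=1$ and $c=0$, where the velocity of an undamped string is reset to zero once per time unit. For $b>1$ and $c>0$, the system is ISS although flow and jumps are both unstable.

### 4.4 Transport flows and nonlinear jumps

One might hope to recover regularity by allowing the constants to depend on the individual state. In general, this fails too.

Let $X=L^2(0,\infty;\mathbb R)$, $(T(t)x)(\xi)=x(\xi+t)$, $f=0$ and $t_i=i$. For $x\ne0$, put $m_j(x)=\|x\|_{L^2(j,j+1)}/\|x\|$. Write $[s]=\min\{1,s_+\}$, and let every jump map equal

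$$g(x)=2\,[1-2m_0(x)]\,[4m_1(x)-2]\,x,\qquad g(0)=0.\tag{12}$$

This map is positively homogeneous and Lipschitz on the unit sphere, hence globally Lipschitz.

**Theorem 5.** *The system with jump map (12) is ISS and has an ISS-Lyapunov function. However, for every ISS-Lyapunov function $V$ in the sense of Definition 1 and every $\omega\in\mathcal K$, there are $i\in\mathbb N$ and $x\in X$ such that*

$$\limsup_{h\downarrow0}\frac{V(t_i-h,x)-V(t_i^-,x)}{\omega(h)}=\infty .$$

Taking $\omega(h)=1/|\log h|$ near zero excludes all Hölder exponents at once.

**Proof.** If $g(x)\ne0$, then $m_1(x)>\frac12$, and so $m_0(T(1)g(x))\ge m_1(x)>\frac12$. Hence $g(T(1)g(x))=0$ for all $x$, and the system is ISS. With $\tau=t-t_i$, the function $e^{-\tau}(\|x\|+e\|g(T(1-\tau)x)\|)$ satisfies Definition 1.

Suppose that the last assertion fails for some $V$ and $\omega$. Take $u=0$ and put $F_i=V(t_i^-,\cdot)$. Since $V$ does not increase along the flow and $V(\cdot,x)$ is bounded, there are finite numbers $L_i(x)$ with

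$$F_i(T(h)x)\le V(t_i-h,x)\le F_i(x)+L_i(x)\omega(h),\qquad0<h\le1.$$

Thus Lemma 2 of the Appendix applies to each $F_i$. Let $c_0>0$ be the minimum of $\varphi$ on $[\alpha_1(1),\alpha_2(2)]$.

Fix $N$. We construct nonnegative functions $x_N,\dots,x_1$ with

$$\|x_i\|_{L^2(0,1)}=1,\qquad\|x_i\|^2\le\tfrac43.\tag{13}$$

Let $x_N$ be the indicator function of $(0,1)$. Given $x_{i+1}$, let $y_i=\frac12x_{i+1}(\cdot-1)$, extended by zero on $(0,1)$. Then $m_0(y_i)=0$ and $m_1(y_i)\ge\sqrt3/2>\frac34$, so $g(y_i)=2y_i$.

The flow carries $2y_i$ to $x_{i+1}$ in unit time, with a constant norm in $[1,2]$. Definition 1 therefore gives

$$F_i(y_i)\ge F_{i+1}(x_{i+1})+c_0.$$

Lemma 2 provides a nonnegative $z_i$ of norm one, vanishing outside $(0,1)$, with $F_i(y_i+z_i)\ge F_i(y_i)-c_0/2$. The function $x_i=y_i+z_i$ satisfies (13), because $\|x_i\|^2=1+\|x_{i+1}\|^2/4$.

Summing these inequalities gives $\alpha_2(2)\ge F_1(x_1)\ge(N-1)c_0/2$. This is impossible for large $N$. ∎

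**Remark 1.** The proof of the converse theorem in Bachmann and Ahmed (2022) also asserts local Lipschitz continuity of $V$ in time. It relies on their Lemma 4, according to which mild solutions are locally Lipschitz in time with constants depending on the norm of the initial state. That lemma fails in general for unbounded $A$. Theorem 2(ii) shows that no other argument can give this regularity with constants uniform on bounded sets. Theorem 5 excludes state-dependent constants that remain valid up to the impulse times. Our results do not contradict the existence of continuous ISS-Lyapunov functions. They also leave open the case of Lipschitz constants that both depend on the individual state and blow up at the impulse times.

## 5. Conclusion

For semilinear impulsive systems with a time-invariant flow satisfying Assumption 1, time-regular ISS-Lyapunov functions characterize jitter-robust ISS. This property coincides with ISS for all systems with a given generator precisely when the semigroup is norm continuous for positive times. For the wave-type systems (9)–(10), time-regular functions certify exactly what candidate functions certify. A Lyapunov function for such a system with unstable flow and unstable jumps must therefore fail, at every instant between two suitable consecutive impulses, to be continuous in time uniformly on bounded sets.

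## Appendix A. Technical Results

**Lemma 1.** *Let $T$ be norm continuous on $(0,\infty)$, and let $0<\ell_1\le\ell_2$ and $M,\delta>0$. There is $\nu>0$ with the following property. Let $\ell\in[\ell_1,\ell_2]$ and $h\in[0,\nu]$. Let $y$ solve the flow equation on $[0,\ell+h]$ with input $w$, and let $z$ solve it on $[0,\ell]$ with input $w(\cdot+h)$. If $y,z,w$ are bounded by $M$ and $\|y(0)-z(0)\|\le\nu$, then $\|y(\ell+h)-z(\ell)\|\le\delta$.*

**Proof.** Let $\nu\le1$. Put $\Delta(r)=\|y(r+h)-z(r)\|$ and $n_h(r)=\|T(r+h)-T(r)\|$. The variation of constants formula and Assumption 1 give

$$\Delta(r)\le C\big(n_h(r)+\nu\big)+C\int_0^r\Delta(s)\,ds .$$

By Gronwall's inequality,

$$\Delta(\ell)\le C'\Big(n_h(\ell)+\int_0^{\ell_2}n_h(r)\,dr+\nu\Big).$$

As $h\to0$, the first term tends to zero uniformly for $\ell\in[\ell_1,\ell_2]$. The integral tends to zero by dominated convergence. ∎

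For the next lemma, let $T$ be the left shift on $L^2(0,\infty)$. Let $X^+$ be the cone of nonnegative functions, and let $X^+_\delta$ consist of those that vanish outside $(0,\delta)$.

**Lemma 2.** *Let $\omega\in\mathcal K$, and let $F:X^+\to\mathbb R$ be continuous with*

$$\sup_{0<h\le1}\frac{F(T(h)x)-F(x)}{\omega(h)}<\infty\qquad\text{for each }x\in X^+.$$

*Then, for every $y\in X^+$ and $\delta>0$, there is $z\in X_\delta^+$ with $\|z\|=1$ and $F(y+z)\ge F(y)-\delta$.*

**Proof.** Call $x\in X^+$ *good* if, for every $\delta>0$, there is $z\in X^+_\delta$ with

$$0<\|z\|\le\delta,\qquad F(x+z)\ge F(x)-\delta\|z\|^2.$$

We combine an ordering argument of the type used by Brézis and Browder (1976) with Baire's theorem. Note that

$$\|z+z'\|^2\ge\|z\|^2+\|z'\|^2,\qquad z,z'\in X^+.\tag{A.1}$$

*Step 1.* Let $O\subset X^+$ be a bounded, relatively open set of good points, and let $x\in O$ and $\delta>0$. We claim that some $z\in X_\delta^+$ satisfies

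$$x+z\in\overline O\setminus O,\qquad F(x+z)\ge F(x)-\delta\|z\|^2.$$

Consider the set of all $z\in X^+_\delta$ that satisfy this inequality and have $x+z\in\overline O$. It is closed and bounded, and it contains zero. Order it pointwise almost everywhere. By (A.1), $z\le z'$ implies $\|z'-z\|^2\le\|z'\|^2-\|z\|^2$. Hence every nonempty chain converges in norm to an upper bound in the set.

Zorn's lemma gives a maximal element $z$. If $x+z$ belonged to $O$, its goodness and (A.1) would produce a strictly larger element. This proves the claim.

*Step 2.* We show that every point is good. Otherwise, let $Y\neq\emptyset$ be the closure of the set of points that are not good. The closed sets

$$C_m=\{x\in X^+:\ F(T(h)x)\le F(x)+m\omega(h)\text{ for all }h\in(0,1]\}$$

cover $X^+$. By Baire's theorem, some $C_m$ contains a nonempty relatively open subset of $Y$. That subset contains a point $x$ that is not good.

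Let $\delta>0$. Choose $r\in(0,\delta]$ such that all points of $Y$ at distance at most $r$ from $x$ lie in $C_m$. Choose $a\in(0,r)$ such that $F(x+z)\ge F(x)-\delta r^2/2$ for all $z\in X^+$ with $\|z\|\le a$. Put

$$O=\{x'\in X^+\setminus Y:\ \|x'-x\|<r\}.$$

For each $n$, take $z_n\in X^+_{1/n}$ with $\|z_n\|=a$. If $x+z_n\in Y$, set $w_n=z_n$. Otherwise, apply Step 1 at $x+z_n\in O$ with parameter $1/n$, and add the resulting increment to $z_n$ to obtain $w_n$. In both cases, $w_n\in X^+_{1/n}$ and $a\le\|w_n\|\le r$. Moreover, one of the following holds.

- We have $\|w_n\|=r$. Then $F(x+w_n)\ge F(x)-\delta r^2/2-r^2/n$.
- We have $x+w_n\in Y$, and hence $x+w_n\in C_m$. Since $T(1/n)w_n=0$, this gives $F(x+w_n)\ge F(T(1/n)x)-m\omega(1/n)$. The right-hand side tends to $F(x)$, so it eventually exceeds $F(x)-\delta a^2$.

For large $n$, either alternative yields $F(x+w_n)\ge F(x)-\delta\|w_n\|^2$ with $w_n\in X^+_\delta$. Since $\delta$ was arbitrary, $x$ is good, a contradiction.

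*Step 3.* Apply Step 1 at $y$, with $O=\{x\in X^+:\|x-y\|<1\}$. ∎

## References

Ahmed, S., Bachmann, P., and Trenn, S. (2024). Lyapunov characterization for ISS of impulsive switched systems. arXiv:2410.22521.

Bachmann, P. and Ahmed, S. (2022). Construction of time-varying ISS-Lyapunov functions for impulsive systems. arXiv:2203.08651.

Bachmann, P. and Mironchenko, A. (2026). Converse Lyapunov theorem for input-to-state stability of infinite-dimensional systems. arXiv:2611.12601.

Brézis, H. and Browder, F.E. (1976). A general principle on ordered sets in nonlinear functional analysis. *Advances in Mathematics*, 21, 355–364.

Briat, C., Ferrante, F., and Prieur, C. (2026). Uniform exponential stability analysis of impulsive linear time-invariant systems on Banach and Hilbert spaces: Non-coercive and coercive stability conditions. arXiv:2607.17260.

Cai, C., Teel, A.R., and Goebel, R. (2007). Smooth Lyapunov functions for hybrid systems, Part I: Existence is equivalent to robustness. *IEEE Transactions on Automatic Control*, 52(7), 1264–1277.

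Dashkovskiy, S. and Mironchenko, A. (2013). Input-to-state stability of nonlinear impulsive systems. *SIAM Journal on Control and Optimization*, 51(3), 1962–1987.

Dashkovskiy, S. and Slynko, V. (2021). Dwell-time stability conditions for infinite dimensional impulsive systems. arXiv:2106.11224.

Datko, R., Lagnese, J., and Polis, M.P. (1986). An example on the effect of time delays in boundary feedback stabilization of wave equations. *SIAM Journal on Control and Optimization*, 24(1), 152–156.

Hale, J.K. and Verduyn Lunel, S.M. (1993). *Introduction to Functional Differential Equations*. Springer.

Hespanha, J.P., Liberzon, D., and Teel, A.R. (2008). Lyapunov conditions for input-to-state stability of impulsive systems. *Automatica*, 44(11), 2735–2744.

Karafyllis, I. and Jiang, Z.P. (2011). *Stability and Stabilization of Nonlinear Systems*. Springer.

Logemann, H. and Rebarber, R. (1996). The effect of small time-delays on the closed-loop stability of boundary control systems. *Mathematics of Control, Signals, and Systems*, 9, 123–151.

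Rota, G.C. and Strang, G. (1960). A note on the joint spectral radius. *Indagationes Mathematicae*, 22, 379–381.

Sontag, E.D. (1989). Smooth stabilization implies coprime factorization. *IEEE Transactions on Automatic Control*, 34(4), 435–443.

Teel, A.R. and Praly, L. (2000). A smooth Lyapunov function from a class-$\mathcal{KL}$ estimate involving two positive semidefinite functions. *ESAIM: Control, Optimisation and Calculus of Variations*, 5, 313–367.
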